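\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Peq}{\Pi_{\mathrm{eq}}}
\newcommand{\Ph}{\Pi_{\mathrm{hom}}}

\begin{document}

\title[The cost of time-homogeneous pricing]{The cost of time-homogeneous pricing in Kyle's model with exponential horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Kyle's model with an independent exponential announcement time, \c{C}etin found that a time-homogeneous equilibrium is possible only for a Bernoulli payoff. We determine by how much time-homogeneous pricing fails for every other non-constant payoff of finite variance. The rules considered quote a strictly increasing function of a one-dimensional time-homogeneous signal with positive, locally Lipschitz weight and locally bounded drift. The least expected profit that such a rule must concede to the insider is the maximum of a Hellinger integral over the laws dominated by the payoff in convex order, and essentially one rule attains it. This profit exceeds the equilibrium profit unless the payoff takes two values, but it is always less than twice the equilibrium profit. A rule within the factor $2$ is built by reversing the drift of the Ornstein--Uhlenbeck signal of the Bernoulli equilibrium. An explicit family of bounded payoffs shows that the factor $2$ cannot be lowered.
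\end{abstract}
\maketitle

\section{Introduction}
In the model of Kyle \cite{K}, developed in continuous time by Back \cite{B}, a risk-neutral insider knows the payoff $\Gamma$ of an asset and hides her orders among those of noise traders. Market makers see the total order flow and quote a price. What the insider gains is what the other participants lose, so her expected profit measures the cost of adverse selection.

Back and Baruch \cite{BB} let the payoff be announced at an exponential time of rate $r$. For a Bernoulli payoff they obtained an equilibrium in which the response of the price to an order depends only on the current price. \c{C}etin \cite{C} solved this model explicitly: the price is a function of a transient Ornstein--Uhlenbeck signal, $dY=dX+rY\,dt$, where $X$ is the order flow. He also constructed equilibria for a large class of continuous payoffs. These have time-dependent coefficients, and he argued from the Bellman equation that time dependence is unavoidable outside the Bernoulli case.

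That conclusion leaves open how much is at stake. Time-homogeneous rules might come arbitrarily close to the equilibrium outcome, or they might be worse by an arbitrarily large factor. We show that neither happens. Let $\Peq$ be the insider's expected profit in equilibrium. Let $\Ph$ be the least expected profit to which market makers can hold her by committing to a time-homogeneous rule, whether or not it is efficient. As in \cite{C}, a rule is a strictly increasing function of a one-dimensional signal (a second coordinate could serve as a clock). We take its weight locally Lipschitz and its drift locally bounded. For every non-constant payoff of finite variance we prove
\[
\Peq\le \Ph<2\,\Peq .
\]
Equality holds on the left exactly when $\Gamma$ takes two values. The constant $2$ is best possible, even among the bounded payoffs covered by \cite{C}. The upper bound comes from an explicit rule whose signal is the \emph{ergodic} process $dY=dX-rY\,dt$. The gap $\Ph-\Peq$ also bounds from below the sum of the insider's regret and the pricing error on her trades. Thus a non-Bernoulli payoff has no approximate time-homogeneous equilibrium in that sense.

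These bounds come with an exact formula for $\Ph$ and a description of the optimal rule. It has the form $dP=\lambda(P)\,dX$. On an open set of prices $\lambda$ is locally Kyle's lambda of a Bernoulli equilibrium. Almost everywhere else it is given explicitly by the law of $\Gamma$.

Several ingredients are taken from earlier work. The equilibrium profit is a maximal covariance with a normal variable, as shown for a fixed horizon by Back, Cocquemas, Ekren and Lioui \cite{BCEL}; see also De Meyer \cite{DM} and Backhoff-Veraguas et al.\ \cite{BBHK}. Our lower bound uses strategies that hold the price near the payoff. The income from doing so is visible in the value function of \cite[Section 3.2]{C}. \c{C}etin and Danilova \cite{CD} use strategies that confine the signal in order to obtain necessary conditions on equilibrium pricing rules. That an insider can earn money while prices are almost fully revealing is known from Chau and Vayanos \cite{CV} and Caldentey and Stacchetti \cite{CS}. Finally, the relation between our optimal $\lambda$ and the optimal dual measure is the local variance gamma formula of Carr (see \cite{CN}). It was established for general laws by Cox, Hobson and Ob{\l}\'oj \cite{CHO}. These works do not optimise over time-homogeneous pricing rules, and we know of no earlier bound on their cost.

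Section \ref{s:setup} describes the model and recalls the equilibrium. The lower bound is proved in Section \ref{s:lower}, the best rule is found in Section \ref{s:best}, and Section \ref{s:compare} compares it with the equilibrium. Section \ref{s:conc} concludes. Two longer proofs are in the appendices.

\section{The setup}\label{s:setup}
We work with a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. The demand of the noise traders is an $(\cF_t)$-Brownian motion $B$. The payoff $\Gamma$ is $\cF_0$-measurable and has law $\nu$. It is announced at a time $\tau$ that is exponential with rate $r>0$ and independent of $\cF_\infty$. The following is in force throughout.

\begin{assumption}
The law $\nu$ has finite variance and is not a point mass.
\end{assumption}

We write $m$ for the mean of $\nu$, $(a,b)$ for the interior of the convex hull of its support, and $\kappa=\sqrt{2r}$. Enlarging $\cF_0$ if $\nu$ has atoms, we write $\Gamma=f(\eta)$, with $f$ non-decreasing and $\eta$ standard normal and $\cF_0$-measurable. The distribution function of $\eta$ is $\Phi$. The insider trades at rate $\alpha$, so the order flow is $X_t=B_t+\int_0^t\alpha_s\,ds$.

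\begin{definition}\label{d:rule}
A \emph{time-homogeneous rule} $R$ sets the price before $\tau$ to $P_t=h(Y_t)$, where
\begin{equation}\label{e:Y}
dY_t=w(Y_t)\,dX_t+\phi(Y_t)\,dt,\qquad Y_0=y_0\in(l,u).
\end{equation}
On the interval $(l,u)$ the function $h$ is strictly increasing, $w$ is positive and locally Lipschitz, and $\phi$ is measurable and locally bounded. When $X$ is a Brownian motion, the solution must not reach $l$ or $u$ in finite time from any starting point.
\end{definition}

These are the time-independent rules of \cite{C}, with local regularity added for $w$ and $\phi$. Replacing $Y$ by $\int_{y_0}^Ydy/w(y)$ gives a rule with the same prices and with $w\equiv1$, $y_0=0$. We call such a rule \emph{normalised}. In natural scale \eqref{e:Y} has no drift and a locally Lipschitz weight, so for any $\alpha$ it has a unique solution up to its exit time.

\begin{definition}
A progressively measurable $\alpha$ is \emph{admissible} for $R$ if the solution of \eqref{e:Y} stays in $(l,u)$ and $\E\int_0^\infty e^{-rt}(1+|P_t|)|\alpha_t|\,dt<\infty$.
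\end{definition}

This integrability condition takes the place of the square integrability of the price required in \cite{C}. The insider may randomise. Since $\tau$ is independent of everything else, her value given $\Gamma=v$ is
\[
J_R(v)=\sup_{\alpha\text{ admissible}}\E\int_0^\infty e^{-rt}(v-P_t)\alpha_t\,dt\in[0,\infty].
\]
As a supremum of affine functions, $J_R$ is convex and lower semicontinuous. The quantities to be compared are
\[
\Pi(R)=\int J_R\,d\nu,\qquad \Ph=\inf_R\Pi(R),\qquad \Peq=\frac{\E[\eta f(\eta)]}{\kappa},
\]
where the infimum is over all time-homogeneous rules.

An \emph{equilibrium} is a pricing rule, possibly time-dependent, together with a strategy that is optimal for $\nu$-almost every $v$ and under which $P_t$ equals $\widehat P_t:=\E[\Gamma\,|\,\cF^X_t]$. The next proposition explains the notation $\Peq$. It is essentially known \cite{B,BCEL,C}, and we include the short proof. Let $G$ be a primitive of $f$ and $G^*$ its convex conjugate. Then
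\begin{equation}\label{e:young}
G(x)+G^*(v)\ge xv,\qquad \E[G(\eta)+G^*(\Gamma)]=\kappa\Peq .
\end{equation}

\begin{proposition}\label{p:eq}
\begin{enumerate}
\item If $\E\int_0^\infty e^{-rt}\alpha_t^2dt<\infty$, then
\[
\E\int_0^\infty e^{-rt}(\Gamma-\widehat P_t)\alpha_t\,dt\le\Peq.
\]
\item Put $\xi_t=\kappa\int_0^te^{-rs}dX_s$ and $\bar h(t,x)=\E f(x+e^{-rt}\eta)$. The rule $P_t=\bar h(t,\xi_t)$ and the strategy $\alpha_t=\kappa e^{rt}(\eta-\xi_t)$ form an equilibrium. In it $X$ is a Brownian motion in its own filtration, $\xi_\infty=\eta$, and the expected profit is $\Peq$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\hat\alpha_t=\E[\alpha_t|\cF_t^X]$. The innovation $\beta=X-\int_0^\cdot\hat\alpha_tdt$ is a Brownian motion. Since $\E[\widehat P_t\alpha_t]=\E[\Gamma\hat\alpha_t]$ and $\Gamma$ is independent of $B$, the left side equals
\[
\E\Big[\Gamma\int_0^\infty e^{-rt}(\alpha_t-\hat\alpha_t)dt\Big]=\frac1\kappa\,\E\Big[\Gamma\cdot\kappa\int_0^\infty e^{-rt}d\beta_t\Big].
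\]
The factor multiplying $\Gamma$ on the right is standard normal, and the comonotone coupling maximises the covariance.

(2) In the clock $1-e^{-2rt}$ the process $\xi$ is a Brownian bridge from $0$ to the independent standard normal variable $\eta$. Hence $X$ is a Brownian motion in its own filtration, $\xi_\infty=\eta$, $P=\widehat P$ and $\E\alpha_t^2=2r$. By the computation in (1) the profit is $\Peq$. The function
\[
\Psi(t,x)=\kappa^{-1}\{\E G(x+e^{-rt}\eta)-vx+G^*(v)\}
\]
is non-negative, and $d\Psi(t,\xi_t)=e^{-rt}(P_t-v)dX_t$ under any strategy. By localisation no admissible strategy earns more than $\Psi(0,0)$ given $\Gamma=v$. The $\nu$-mean of this bound is $\Peq$ by \eqref{e:young}.
\end{proof}

For the payoffs treated in \cite{C}, $\bar h(t,\xi_t)$ is the equilibrium price found there, written in other coordinates.

\section{Insider's optimisation problem and the best time-homogeneous rule}
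We write $\mu\preceq\nu$ if the probability measure $\mu$ is dominated by $\nu$ in convex order. Such a $\mu$ has mean $m$ and is carried by the closure of $(a,b)$. Let $\rho_\mu$ be the density of its absolutely continuous part, and set
\[
g_\mu(p)=\int(v-p)^+\mu(dv)-(m-p)^+,\qquad H(\mu)=\int_a^b\sqrt{g_\mu(p)\rho_\mu(p)}\,dp .
\]
Recall that $0\le g_\mu\le g_\nu$, that $g_\mu''=\mu-\delta_m$, and that $g_\mu$ is integrable and tends to $0$ at $a$ and $b$.

A convex function $c$ defined on $(a,b)$ will be extended to finite endpoints by its limits, which may be $+\infty$. Taylor's formula and Tonelli's theorem give
\begin{equation}\label{e:taylor}
\int c\,d\mu=c(m)+\int_{(a,b)}g_\mu\,dc' .
\end{equation}

\subsection{A lower bound for the insider's profit}\label{s:lower}
Let us first argue formally. Suppose the price starts at $m$ and an order $dX$ moves it by $\lambda(P)dX$. An insider who knows $\Gamma=v$ can drive the price to $v$ at once, and then hold it there by trading against the noise traders. The first operation earns $K_\lambda(v)$, defined below, and the second earns $\lambda(v)/2$ per unit of time. Her total is $F_\lambda(v)$, where
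\[
K_\lambda(v)=\int_m^v\frac{v-p}{\lambda(p)}\,dp,\qquad F_\lambda(v)=K_\lambda(v)+\frac{\lambda(v)}{2r}.
\]
The following lemma makes this rigorous without any smoothness of $h$. It is proved in Appendix \ref{a:pin}.

\begin{lemma}\label{l:pin}
Let $R$ be normalised. If $h$ has a jump, then $J_R\equiv\infty$. If $h$ is continuous and $h'(z)$ exists in $[0,\infty]$, then
\begin{equation}\label{e:pin}
J_R(v)\ge\int_0^z(v-h(y))\,dy+\frac{h'(z)}{2r}+\frac{(h(z)-v)\phi(z)}{r}
\end{equation}
for $v=h(z)$. If $z$ is also a Lebesgue point of $\phi$, then \eqref{e:pin} holds for all $v$.
\end{lemma}

\begin{proposition}\label{p:lower}
For every time-homogeneous rule $R$ and every $\mu\preceq\nu$,
\[
\Pi(R)\ge\sqrt{2/r}\;H(\mu).
\]
\end{proposition}

\begin{proof}
We may assume that $R$ is normalised and $\Pi(R)<\infty$. By convexity $J_R$ is finite and continuous on $(a,b)$, so $h$ is continuous by Lemma \ref{l:pin}.

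The range of $h$ contains $(a,b)$. Otherwise there is, say, a $v\in(a,b)$ with $v>\sup h$. Let the insider buy at rate $n$ until time $1$ or until $Y$ leaves a given compact subinterval of $(l,u)$, and then stop. This is admissible. By Girsanov's theorem a constant rate causes no explosion. Enlarging the subinterval therefore gives $J_R(v)\ge n(v-\sup h)\int_0^1e^{-rt}dt$ for every $n$, a contradiction.

Let $k=h^{-1}$, and for $v\in(a,b)$ put
\[
K(v)=\int_0^{k(v)}(v-h(y))\,dy=\int_{h(0)}^vk(p)\,dp .
\]
This function is convex, and positive except at $h(0)$. For almost every $v$ the derivative $k'(v)\in[0,\infty)$ exists, and then $h'(k(v))=1/k'(v)$. Lemma \ref{l:pin} gives
\[
J_R\ge K+\frac1{2rk'}\quad\text{a.e. on }(a,b).
\]
By continuity and convexity, $J_R\ge K$ on the closure of $(a,b)$. Using $\mu\preceq\nu$ and \eqref{e:taylor},
\begin{equation}\label{e:lower}
\Pi(R)\ge\int J_R\,d\mu\ge K(m)+\int_{(a,b)} g_\mu\,dk+\int_a^b\frac{\rho_\mu}{2rk'}\,dp\ge\sqrt{2/r}\;H(\mu).
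\end{equation}
The last step uses $dk\ge k'dp$ and the inequality between arithmetic and geometric means.
\end{proof}

\subsection{The best time-homogeneous rule}\label{s:best}
Upper bounds will come from the following verification lemma.

\begin{lemma}\label{l:ver}
Let $R$ be a time-homogeneous rule and $v\in\R$. Suppose that $\Psi:(l,u)\to[0,\infty)$ has a locally Lipschitz derivative and satisfies
\[
w\Psi'=h-v,\qquad \tfrac12w^2\Psi''+\phi\Psi'-r\Psi\le0\quad\text{a.e.}
\]
Then $J_R(v)\le\Psi(y_0)$.
\end{lemma}

\begin{proof}
Let $\alpha$ be admissible. As $d\langle Y\rangle_t=w^2(Y_t)dt$, the signal spends no time in Lebesgue null sets. The It\^o--Tanaka formula yields
\[
e^{-rt}\Psi(Y_t)+\int_0^te^{-rs}(v-P_s)\alpha_s\,ds\le\Psi(y_0)+\int_0^te^{-rs}(P_s-v)\,dB_s .
\]
Drop the first term, localise, and use dominated convergence.
\end{proof}

Let $\cC$ be the set of continuous $\lambda:(a,b)\to(0,\infty)$ for which $F_\lambda$ is convex. Its members are locally Lipschitz. For smooth $\lambda$ the condition reads $\lambda\lambda''\ge-2r$. The positive solutions of $\lambda\lambda''=-2r$ are the restrictions of the functions
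\begin{equation}\label{e:BB}
\lambda_{a',b'}(p)=\kappa\,(b'-a')\,I\Big(\frac{p-a'}{b'-a'}\Big),\qquad a'<p<b',\qquad I=\Phi'\circ\Phi^{-1}.
\end{equation}
Indeed, $II''=-1$, and $a',b'$ can be chosen to match any positive value and any slope at a given point. By \cite[Section 3.1]{C}, $\lambda_{a',b'}$ is Kyle's lambda in the equilibrium for a payoff with the two values $a'$ and $b'$.

\begin{theorem}\label{t:exact}
We have
\begin{equation}\label{e:exact}
\Ph=\min_{\lambda\in\cC}\int F_\lambda\,d\nu=\sqrt{2/r}\;\max_{\mu\preceq\nu}H(\mu).
\end{equation}
The minimiser $\lambda^*$ and the maximiser $\mu^*$ are unique, and the following hold.
\begin{enumerate}
\item The equation $dP_t=\lambda^*(P_t)\,dX_t$, $P_0=m$, defines a time-homogeneous rule on $(a,b)$ that attains $\Ph$. Under any time-homogeneous rule attaining $\Ph$, the price solves this equation as long as it stays in $(a,b)$.
\item On $(a,b)$ the measure $\mu^*$ has the positive density $2rg_{\mu^*}/(\lambda^*)^2$.
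\item On each component of $\{g_{\mu^*}<g_\nu\}$ the function $\lambda^*$ has the form \eqref{e:BB}. Almost everywhere on the rest of $(a,b)$, $\lambda^*=\sqrt{2rg_\nu/\rho_\nu}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{a:exact}.

\subsection{Comparison with the equilibrium}\label{s:compare}
We first apply Proposition \ref{p:lower} to the law of the equilibrium price just before the announcement.

\begin{theorem}\label{t:gap}
$\Ph\ge\Peq$, with equality if and only if $\Gamma$ takes two values.
\end{theorem}

\begin{proof}
In the equilibrium of Proposition \ref{p:eq}, $P$ is an $L^2$-bounded $\cF^X$-martingale with limit $\Gamma$. The function $\bar h$ is smooth, $\bar h_x>0$, and $\bar h(t,\cdot)$ maps $\R$ onto $(a,b)$. Hence $dP_t=\Lambda_t\,dX_t$ with $\Lambda_t=L(t,P_t)$, where $L$ is continuous and positive on $(0,\infty)\times(a,b)$. Moreover, $(\tau,P_\tau)$ has a positive density on this set. It\^o's isometry gives
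\[
\frac1r\,\E\Lambda_\tau=\E\int_0^\infty e^{-rt}\Lambda_t\,dt=\frac{\E[\Gamma\xi_\infty]}{\kappa}=\Peq .
\]
Let $\mu$ be the law of $P_\tau$, so that $\mu\preceq\nu$. For continuous $\psi\ge0$ with compact support, apply It\^o's formula and \eqref{e:taylor} to a function with second derivative $\psi$. This gives
\[
2\int\psi g_\mu\,dp=\E\int_0^\tau\psi(P_t)\Lambda_t^2\,dt=\frac1r\,\E[\psi(P_\tau)\Lambda_\tau^2].
\]
Thus $2rg_\mu(p)=\rho_\mu(p)\,\E[\Lambda_\tau^2|P_\tau=p]$ a.e. By Proposition \ref{p:lower} and Jensen's inequality,
\[
\Ph\ge\sqrt{2/r}\;H(\mu)=\frac1r\,\E\sqrt{\E[\Lambda_\tau^2|P_\tau]}\ge\frac1r\,\E\Lambda_\tau=\Peq .
\]
If equality holds, $\Lambda_\tau$ is a function of $P_\tau$, so $L$ does not depend on $t$. Since $\int_0^\infty L(P_t)^2dt<\infty$ and $P_t\to\Gamma$, this forces $\Gamma\in\{a,b\}$ almost surely.

Conversely, suppose that $\Gamma\in\{a,b\}$ and take $\lambda=\lambda_{a,b}$. Then $F_\lambda$ is affine, and \eqref{e:exact} gives
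\[
\Ph\le F_\lambda(m)=\frac{b-a}{\kappa}\,I\Big(\frac{m-a}{b-a}\Big)=\Peq .\qedhere
\]
\end{proof}

\begin{corollary}\label{c:approx}
Let $R$ be a time-homogeneous rule and $\alpha$ an admissible strategy with $\E\int_0^\infty e^{-rt}\alpha_t^2dt<\infty$. Define the insider's regret and the pricing error on her trades by
\[
\eps_I=\Pi(R)-\E\int_0^\tau(\Gamma-P_t)\alpha_t\,dt,\qquad
\eps_M=\E\int_0^\tau|P_t-\widehat P_t|\,|\alpha_t|\,dt .
\]
Then $\eps_I+\eps_M\ge\Ph-\Peq$. This bound is positive unless $\Gamma$ takes two values.
\end{corollary}

\begin{proof}
By Proposition \ref{p:eq}(1), the expected profit of $\alpha$ is at most $\Peq+\eps_M$.
\end{proof}

\begin{remark}
Both errors vanish in an equilibrium, so Corollary \ref{c:approx} is a quantitative form of the restriction found in \cite{C}. The weight $|\alpha_t|$ in $\eps_M$ cannot be dropped. Against a linear rule $P=m+\lambda X$ the strategies of Appendix \ref{a:pin} are nearly optimal, and they keep $P$, and hence $\widehat P$, close to $\Gamma$.
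\end{remark}

We now bound the loss from above.

\begin{theorem}\label{t:two}
Define
\[
h(y)=2\int_0^1s\,\E f\big(s\kappa y+\sqrt{1-s^2}\,\eta\big)\,ds .
\]
The rule $P_t=h(Y_t)$, where $dY_t=dX_t-rY_t\,dt$ and $h(Y_0)=m$, is time-homogeneous and satisfies $\Pi(R)<2\Peq$. In particular $\Ph<2\Peq$.
\end{theorem}

\begin{proof}
Both $f$ and $G$ are locally bounded and integrable for the standard normal law. With respect to that law, $sx+\sqrt{1-s^2}\,\eta$ has density
\[
z\mapsto(1-s^2)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-sz)^2}{2(1-s^2)}\Big).
\]
For each $M$ this is bounded on $\{0\le s<1,\ |x|\le M,\ |z|\ge2M+2\}$. Hence $h$ and
\[
V(y)=\frac2\kappa\int_0^1\E\,G\big(s\kappa y+\sqrt{1-s^2}\,\eta\big)\,ds
\]
are locally bounded, and $V$ is a primitive of $h$ by Fubini's theorem.

Substituting $s=e^{-rt}$ shows that $V(y)=\kappa\,\E\int_0^\infty e^{-rt}G(\kappa Y_t)dt$ when $X=B$ and $Y_0=y$. So $V$ is a locally bounded resolvent of a continuous function. It is therefore of class $C^2$, with
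\[
\tfrac12V''-ryV'-rV=-\kappa G(\kappa y).
\]
Since $f$ is not constant, $h$ is strictly increasing. Also $\E h(\eta/\kappa)=m$, so $y_0=h^{-1}(m)$ exists.

For $v$ with $G^*(v)<\infty$ put $\Psi(y)=V(y)-vy+2G^*(v)/\kappa$. Applying \eqref{e:young} inside the definition of $V$ gives $\Psi\ge0$. Moreover $\Psi'=h-v$ and
\[
\tfrac12\Psi''-ry\Psi'-r\Psi=-\kappa\{G(\kappa y)+G^*(v)-\kappa yv\}\le0 .
\]
The strictly convex function $V(y)-my$ is smallest at $y_0$. Lemma \ref{l:ver} now yields
\[
\Pi(R)\le V(y_0)-my_0+\frac2\kappa\E G^*(\Gamma)<\E V(\eta/\kappa)+\frac2\kappa\E G^*(\Gamma).
\]
Since $\E V(\eta/\kappa)=\frac2\kappa\E G(\eta)$, the right side equals $2\Peq$ by \eqref{e:young}.
\end{proof}

The next theorem shows that no smaller factor works for all payoffs. In these examples $f$ is bounded, continuous and strictly increasing, so the equilibrium is that of \cite[Section 3.2]{C}.

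\begin{theorem}\label{t:sharp}
For $n>1$, let $\nu$ have density
\[
\frac{1}{2p^2(\log p)^{3/2}}\quad\text{on }[e,e^n],
\]
with its remaining mass spread uniformly over $[-e,e]$. Then every time-homogeneous rule $R$ satisfies
\[
\Pi(R)\ge\frac{2\log n-5}{\log n+6}\;\Peq .
\]
Consequently the supremum of $\Ph/\Peq$ over payoff distributions is $2$.
\end{theorem}

\begin{proof}
The mass of $[e,e^n]$ is less than $1/(2e)$, so $\nu$ is well defined. Under $p=e^x$ the measure $p\,\nu(dp)$ on $[e,e^n]$ becomes $\frac12x^{-3/2}dx$ on $[1,n]$. In particular $m=1-n^{-1/2}$. For $1\le x\le n$,
\[
g_\nu(e^x)=\int_x^n(1-e^{x-s})\frac{ds}{2s^{3/2}}\ge\frac1{\sqrt x}\Big(1-\sqrt{\frac xn}-\frac1{2x}\Big).
\]
Since $\sqrt{t^+}\ge t$ for $t\le1$,
\[
H(\nu)\ge\int_1^n\sqrt{\frac{g_\nu(e^x)}{2x^{3/2}}}\,dx\ge\frac1{\sqrt2}\int_1^n\Big(1-\sqrt{\frac xn}-\frac1{2x}\Big)\frac{dx}x\ge\frac{\log n-5/2}{\sqrt2}.
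\]
Proposition \ref{p:lower} with $\mu=\nu$ gives $\kappa\Pi(R)\ge(2\log n-5)/\sqrt2$.

To bound $\Peq$, note that on $\{\Gamma>e\}$
\[
\eta\Gamma\le\Gamma\big(1+\sqrt{2\log\Gamma}\big)+(\eta-1)^+e^{(\eta-1)^2/2}.
\]
This is clear if $\eta\le1+\sqrt{2\log\Gamma}$, and otherwise it follows from $\Gamma<e^{(\eta-1)^2/2}$. The expectation of the first term over $\{\Gamma>e\}$ is at most $1+(\log n)/\sqrt2$. The second term has mean $(2\pi e)^{-1/2}$. The event $\{|\Gamma|\le e\}$ contributes at most $e$ to $\E[\eta\Gamma]$. Altogether
\[
\kappa\Peq\le\frac{\log n}{\sqrt2}+4\le\frac{\log n+6}{\sqrt2}.
\]
This proves the inequality, and Theorem \ref{t:two} completes the last assertion.
\end{proof}

\begin{remark}
Let $\sigma^2$ be the variance of $\Gamma$. The constant $\lambda=\sigma\sqrt r$ in \eqref{e:exact} gives $\Ph\le\sigma/\sqrt r$. For a Laplace payoff $g_\nu=\frac12\sigma^2\rho_\nu$, so $\mu=\nu$ gives equality. In that case Kyle's linear rule is the best time-homogeneous rule. For a normal payoff $\Peq=\sigma/\sqrt{2r}$, and the same two choices give
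\[
4\int_0^\infty\sqrt{\Phi'(x)\big(\Phi'(x)-x\Phi(-x)\big)}\,dx\le\frac{\Ph}{\Peq}\le\sqrt2 .
\]
Numerically, the left side is about $1.37$.
\end{remark}

\section{Conclusion}\label{s:conc}
Within the class of Definition \ref{d:rule}, the restriction of time-homogeneous equilibria to Bernoulli payoffs cannot be removed by approximation in the sense of Corollary \ref{c:approx}. Every other non-constant payoff of finite variance carries a positive cost, given by Theorem \ref{t:exact}. On the other hand, market makers who give up the clock can always keep the insider's expected profit below twice its equilibrium value, and no better factor holds for all payoffs.

Our arguments use the lack of memory of the exponential distribution, which makes the insider's problem stationary. We do not know the corresponding constant for other announcement times.

\appendix
\section{Proof of Lemma \ref{l:pin}}\label{a:pin}
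Given a Brownian motion $W$, let $U$ solve $dU_s=dW_s-\tan U_s\,ds$ with $U_0=0$. This is Brownian motion conditioned to stay in $(-\pi/2,\pi/2)$. The density of $U_s$ is
\[
\frac2\pi\cos x\sum_{j=1,3,5,\dots}e^{-(j^2-1)s/2}\cos jx ,
\]
which is even and is bounded uniformly in $s\ge1$. The non-negative process $-\log\cos U$ has drift $\frac12(1-\tan^2U)$. Hence $\E\int_0^s\tan^2U_t\,dt\le s$.

Take $W_s=\eps^{-1}B_{\eps^2s}$, and put $Z_t=\eps U_{t/\eps^2}$ and $\vartheta(x)=\eps^{-1}\tan(x/\eps)$. Then $|Z|<2\eps$ and $dZ=dB-\vartheta(Z)dt$. For $\delta>0$, It\^o's formula for $e^{-rt}Z_t^2$ gives
\begin{equation}\label{e:half}
\int_\delta^\infty e^{-rt}\,\E[Z_t\vartheta(Z_t)]\,dt=\frac{e^{-r\delta}}{2r}+O(\eps^2).
\end{equation}

Fix $z\in(l,u)$ and let $\gamma(t)=z\min(t/\delta,1)$. The strategy
\[
\alpha_t=\gamma'(t)-\vartheta(Z_t)-\phi(\gamma(t)+Z_t)
\]
produces the signal $Y=\gamma+Z$. For small $\eps$ this signal stays in a fixed compact subset of $(l,u)$, on which $h$ and $\phi$ are bounded. The bound on $\tan^2U$ then shows that $\alpha$ is admissible. Write its expected profit as $T_1+T_2+T_3$, corresponding to the three terms of $\alpha$. We let $\eps\to0$ and then $\delta\to0$.

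Since $h$ is continuous off a countable set, bounded convergence gives
\[
T_1=\E\int_0^\delta e^{-rt}(v-h(Y_t))\gamma'(t)\,dt\longrightarrow\int_0^z(v-h(y))\,dy .
\]

By the symmetry of the law of $Z_t$,
\[
T_2=\int_0^\infty e^{-rt}\,\E\Big[\frac{h(\gamma(t)+Z_t)-h(\gamma(t)-Z_t)}{2Z_t}\,Z_t\vartheta(Z_t)\Big]dt .
\]
The integrand is non-negative. Discarding $[0,\delta]$ and using \eqref{e:half}, we get
\[
\liminf T_2\ge\frac1{2r}\liminf_{s\downarrow0}\frac{h(z+s)-h(z-s)}{2s}.
\]

Finally, $T_3=\E\int_0^\infty e^{-rt}(h(Y_t)-v)\phi(Y_t)dt$ stays bounded. If $h$ jumps at $z$, then $T_2\to\infty$, so $J_R(v)=\infty$ for every $v$.

Suppose now that $h$ is continuous. The interval $[0,\delta]$ contributes $O(\delta)$ to $T_3$. If $v=h(z)$, the remainder tends to $0$ with $\eps$. For $t\ge\delta\ge\eps^2$ the density of $Z_t$ is $O(1/\eps)$. So if $z$ is a Lebesgue point of $\phi$, then $\E|\phi(z+Z_t)-\phi(z)|\to0$ uniformly in $t\ge\delta$. In both cases $T_3\to(h(z)-v)\phi(z)/r$, which proves \eqref{e:pin}. \qed

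\section{Proof of Theorem \ref{t:exact}}\label{a:exact}
Suppose that $\lambda\in\cC$, $\int F_\lambda d\nu<\infty$ and $\mu\preceq\nu$. By \eqref{e:taylor}, $\int F_\lambda d\mu\le\int F_\lambda d\nu$. At an endpoint charged by $\mu$, both $F_\lambda$ and $K_\lambda$ therefore have finite limits, and we extend $\lambda$ by continuity. Using \eqref{e:taylor} again,
\begin{equation}\label{e:weak}
\int F_\lambda\,d\nu\ge\int F_\lambda\,d\mu=\int_a^b\frac{g_\mu}{\lambda}\,dp+\frac1{2r}\int\lambda\,d\mu\ge\sqrt{2/r}\;H(\mu).
\end{equation}
We shall construct a pair for which equality holds throughout.

\medskip\noindent\emph{Step 1. The measure.}
We use the Mazur--Orlicz theorem \cite[Lemma 1.6]{S}: if $S$ is a real-valued sublinear functional on a real vector space and $C$ is a non-empty convex subset, there is a linear functional $\ell\le S$ with $\inf_C\ell=\inf_CS$.

Let $\cB$ be the space of continuous $F:\R\to\R$ for which $F(p)/(1+p^2)$ has finite limits at $\pm\infty$. The functional
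\[
S(F)=\inf\Big\{\int c\,d\nu:\ c\in\cB\text{ convex},\ c\ge F\Big\}
\]
is finite and sublinear on $\cB$. Let $\cD$ be the set of continuous $\lambda:\R\to(0,\infty)$ that equal $1$ outside a compact set. Let $C$ be the set of $F\in\cB$ such that $F\ge F_\lambda$ for some $\lambda\in\cD$. It is convex, because $F_\lambda(p)$ is convex in $\lambda$. Take $\ell$ as in the Mazur--Orlicz theorem.

If $F\le0$, then $\ell(F)\le S(F)\le0$, so $\ell$ is positive. By Riesz's theorem, $\ell(F)$ is the integral of $F(p)/(1+p^2)$ against a finite measure on $[-\infty,\infty]$. Testing $\ell\le S$ on $((|p|-j)^+)^2$ and letting $j\to\infty$ shows that there is no mass at $\pm\infty$. Thus $\ell(F)=\int Fd\mu$ for a measure $\mu$ on $\R$. Testing on $\pm1$, $\pm p$ and $(p-q)^+$ gives $\mu\preceq\nu$.

We claim that
\[
\inf_C\ell=\inf_{\lambda\in\cD}\Big\{\int\frac{g_\mu}\lambda\,dp+\frac1{2r}\int\lambda\,d\mu\Big\}=\sqrt{2/r}\;H(\mu)=:D .
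\]
Only the inequality $\le D$ needs proof. Let $\lambda(p)$ minimise $g_\mu(p)/\lambda+\lambda\rho_\mu(p)/(2r)$ over $[1/j,j]$. Reset it to $1/j$ on a Lebesgue null set carrying the singular part of $\mu$. The expression in braces tends to $D$ as $j\to\infty$, by dominated convergence with majorant $g_\mu+\rho_\mu/(2r)$. Each of these functions is a limit in $L^1(g_\mu\,dp+\mu)$ of members of $\cD$ with values in $[1/j,j]$. This proves the claim.

Since $\inf_CS=D$, there are $\lambda_n\in\cD$ and convex functions $c_n\ge F_{\lambda_n}$ with $\int c_n\,d\nu\to D$.

\medskip\noindent\emph{Step 2. The function.}
We have $0\le K_{\lambda_n}\le c_n$. For $p\in(a,b)$, convexity gives $c_n\ge c_n(p)$ on one of the two half-lines from $p$, and both have positive $\nu$-measure. So $(c_n(p))_n$ is bounded. Along a subsequence the convex functions $c_n$ and $K_{\lambda_n}$ converge on $(a,b)$ to convex functions $c$ and $\widetilde K$. At a finite endpoint convexity gives $c\le\liminf c_n$. Hence $\int c\,d\nu\le D$ by Fatou's lemma.

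Put $\lambda^{(0)}=2r(c-\widetilde K)$. Then $\lambda^{(0)}\ge\limsup\lambda_n$, so Fatou's lemma gives $K_{\lambda^{(0)}}\le\widetilde K$. Define recursively
\[
\lambda^{(j+1)}=2r\big(c-K_{\lambda^{(j)}}\big).
\]
We have $\lambda^{(1)}\ge\lambda^{(0)}$, and $K_\lambda$ decreases when $\lambda$ increases. So the sequence increases to some $\lambda\le2rc$, and dominated convergence gives $F_\lambda=c$.

As a difference of finite convex functions, $\lambda$ is locally Lipschitz. It has no zero in $(a,b)$, since $K_\lambda$ would be infinite beyond such a point. Thus $\lambda\in\cC$ and $\int F_\lambda\,d\nu\le D$. Equality therefore holds throughout \eqref{e:weak}, which proves the second identity in \eqref{e:exact}.

\medskip\noindent\emph{Step 3. Consequences of equality.}
Equality in the last step of \eqref{e:weak} means that
\begin{equation}\label{e:slack}
\begin{gathered}
\mu(dp)=\frac{2rg_\mu(p)}{\lambda^2(p)}\,dp\quad\text{on }(a,b),\\
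\lambda=0\quad\text{at any endpoint charged by }\mu .
\end{gathered}
\end{equation}
In particular $\mu\ne\delta_m$, so $g_\mu(m)>0$. On $(a,b)$ we have $g_\mu''=2rg_\mu/\lambda^2-\delta_m$. A zero of $g_\mu\ge0$ in $(a,b)$ would be a double zero of a solution of a linear differential equation, and would force $g_\mu(m)=0$. Hence $g_\mu>0$ on $(a,b)$, which gives (2).

Any minimiser satisfies \eqref{e:slack} with this $\mu$, so it equals $\lambda$. Any maximiser $\mu'$ satisfies \eqref{e:slack} with this $\lambda$. Then $d=g_\mu-g_{\mu'}$ solves $d''=2rd/\lambda^2$ and tends to $0$ at $a$ and $b$. The maximum principle gives $d=0$, so $\mu'=\mu$.

By \eqref{e:taylor}, equality in the first step of \eqref{e:weak} means that $\int(g_\nu-g_\mu)\,dc'=0$. So $c=F_\lambda$ is affine on each component of $\{g_\mu<g_\nu\}$, that is, $\lambda\lambda''=-2r$ there. The function $g_\nu-g_\mu$ is a difference of convex functions. It has a second-order expansion almost everywhere, with second derivative $\rho_\nu-\rho_\mu$. This derivative vanishes at any accumulation point of $\{g_\mu=g_\nu\}$ where the expansion holds, hence almost everywhere on that set. Together with (2) this proves (3).

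\medskip\noindent\emph{Step 4. The rule does not explode.}
The diffusion $dP=\lambda(P)dB$ on $(a,b)$ is in natural scale, so it does not reach an infinite endpoint. By Feller's test \cite[Section 5.5]{KS}, it does not reach a finite endpoint $b$ if
\[
A:=\int_m^b\frac{b-p}{\lambda^2(p)}\,dp=\infty .
\]
Suppose that $A<\infty$. We treat two cases; the argument at $a$ is the same.

If $\mu(\{b\})=0$, let $M(p)=\mu((p,b))>0$. For $m<p<q<b$ we have $g_\mu(q)\le(b-q)M(p)$. So \eqref{e:slack} gives
\[
M(p)\le2rM(p)\int_p^b\frac{b-q}{\lambda^2(q)}\,dq ,
\]
which is false for $p$ near $b$.

If $\mu(\{b\})>0$, then $c(b)=K_\lambda(b)<\infty$ by \eqref{e:slack}. Let $p\in(m,b)$ and $x=b-p$. Convexity gives $c(p)\le c(b)+O(x)$, and hence
\[
\frac{\lambda(p)}{2r}\le K_\lambda(b)-K_\lambda(p)+O(x)=\int_m^b\frac{\min(x,b-q)}{\lambda(q)}\,dq+O(x).
\]
By the Cauchy--Schwarz inequality the integral is at most
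\[
\sqrt A\,\Big(\int_0^{b-m}\frac{\min(x,s)^2}{s}\,ds\Big)^{1/2}=\sqrt A\;x\Big(\frac12+\log\frac{b-m}x\Big)^{1/2}.
\]
Thus $\lambda^2(b-x)=O(x^2\log(1/x))$ as $x\downarrow0$. This makes $A$ infinite, a contradiction.

Consequently $w=\lambda$, $\phi=0$, $h(p)=p$ and $y_0=m$ define a time-homogeneous rule $R^*$ on $(a,b)$.

\medskip\noindent\emph{Step 5. The rule is optimal.}
For $v$ in the closure of $(a,b)$ with $c(v)<\infty$, put
\[
\Psi(p)=c(v)-K_\lambda(p)-K_\lambda'(p)(v-p).
\]
Then $\Psi\ge c(v)-K_\lambda(v)\ge0$ and $\lambda(p)\Psi'(p)=p-v$. Since $c$ is convex,
\[
\tfrac12\lambda^2\Psi''-r\Psi=r\{c(p)+c'(p)(v-p)-c(v)\}\le0\quad\text{a.e.}
\]
Lemma \ref{l:ver} gives $J_{R^*}(v)\le\Psi(m)=c(v)$, so $\Pi(R^*)\le D$. By Proposition \ref{p:lower}, $\Pi(R)\ge D$ for every time-homogeneous rule $R$. Hence $\Ph=D$ and $R^*$ attains it.

\medskip\noindent\emph{Step 6. Uniqueness of the price dynamics.}
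Let $R$ be a normalised rule with $\Pi(R)=D$. Then equality holds throughout \eqref{e:lower}. Since $g_\mu$ and $\rho_\mu$ are positive on $(a,b)$, it follows that $h(0)=m$, that $dk=dp/\lambda$ on $(a,b)$, and that $J_R=F_\lambda$ there. In particular $h'=\lambda(h)$ on $k((a,b))$.

For almost every $z$ in this interval, the right side of \eqref{e:pin} is an affine minorant of $J_R$ that touches it at $v=h(z)$. Equating slopes gives
\[
z-\frac{\phi(z)}r=F_\lambda'(h(z))=z+\frac{\lambda'(h(z))}{2r}.
\]
Thus $\phi=-\frac12\lambda'(h)$, that is, $\frac12h''+\phi h'=0$ almost everywhere. The It\^o--Tanaka formula now gives $dP=\lambda(P)dX$ as long as $P$ stays in $(a,b)$. This completes the proof of (1). \qed

\end{document}
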